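# A primal proof of the normality of ω-subdivision in the conical algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ishihama and Kuno that generalized ω-subdivision in the conical algorithm satisfies a normality condition. The setting is theirs: the objective function is quasiconcave with a bounded upper level set, the feasible set is a polytope, the origin is interior to the constraints other than nonnegativity, and the required γ-extensions are well defined. The proof takes one step along a feasible direction and uses neither duality nor any notion of nondegeneracy. It also shows that the gap in the normality condition tends to zero along the whole sequence of cones, not only along a subsequence. If the objective function is moreover continuous with all upper level sets bounded, convergence of the algorithm under pure ω-subdivision follows.

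**Keywords:** Global optimization, concave minimization, conical algorithm, ω-subdivision, normality.

## 1 Introduction

Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and a quasiconcave function $f:\mathbb R^n\to\mathbb R$, we study the problem

$$
\left|\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& Ax\le b,\quad x\ge 0.\end{array}\right. \tag{1}
$$

The *conical algorithm*, which goes back to Tuy [9], covers the feasible set by cones and tests each cone with a linear program. Under *ω-subdivision*, a cone that survives the test is split through the solution of that program. Tuy [10] reduced convergence to a property of nested cones called *normality*, and derived normality from a nondegeneracy condition. Convergence without that condition was established by Locatelli [8] and by Jaumard and Meyer [4]. The latter associate with each cone a hyperplane supporting the whole polytope, and they simplified their argument in [3]. Ishihama and Kuno [2] proved normality for a wider class of rules, the *generalized ω-subdivisions*. They bound the normals of hyperplanes obtained from the dual programs, extract a suitable subsequence of cones, apply the bounded convergence principle [1], and finish by comparing similar triangles. This line is continued in [6], and related proofs for the simplicial algorithm are given in [5, 7].

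In this paper, we prove the main theorem of [2] (Theorem 8 there), in the same setting, without auxiliary hyperplanes. A generator can be replaced only when it has positive weight in the optimal solution of the linear program. If a later, badly approximated γ-extension were close to that generator, shifting weight from the one to the other would improve the optimal solution. Badly approximated extensions must therefore keep apart, and a bounded set has room for only finitely many.

The monotonicity in Lemma 1 is known (cf. Lemmas 4 and 6 of [2]). Following a subdivision point until it reappears as a generator with positive weight is the idea of Lemma 7 of [2], and our final compactness step is the one behind the bounded convergence principle. The contribution here is the primal argument of Lemma 2, which we have not seen used for this purpose. None of the cited results is needed in the proofs.

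## 2 Conical Algorithm

Write

$$
D=\{x\mid Ax\le b\},\qquad \Lambda_1=\{x\mid x\ge0\},\qquad C_\gamma=\{x\mid f(x)\ge\gamma\},
$$

where $\gamma\le f(0)$. The set $C_\gamma$ is convex and contains $0$. We assume that

(a) $D\cap\Lambda_1$ is bounded,

(b) $0$ is an interior point of $D$, so that $\{x\mid\|x\|\le\rho\}\subset D$ for some $\rho>0$,

(c) $C_\gamma$ is bounded.

In [2], assumption (b) is worded in terms of the edges at the vertex $0$, and is taken to mean that $0$ is interior to $D$; see the proof of Theorem 5 there. We adopt the same meaning.

### γ-extension

The *γ-extension* along $d\ne0$ is the point of $C_\gamma$ farthest from $0$ on the ray through $d$. As in [2], the extensions called for are understood to exist and to be nonzero. This is automatic if $f$ is continuous and $\gamma<f(0)$.

### Deletion test

Let $Q=[q_1,\dots,q_n]$ be nonsingular with columns in $C_\gamma$, and let $\Lambda$ be the cone they span. Put $\ell(x)=eQ^{-1}x$, where $e$ is the row vector of ones. Thus $\ell$ is the linear function equal to $1$ at every column of $Q$. By convexity,

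$$
\{x\in\Lambda\mid \ell(x)\le1\}=\operatorname{conv}\{0,q_1,\dots,q_n\}\subset C_\gamma. \tag{2}
$$

Let $\omega(\Lambda)$ be an optimal solution, and $\zeta(\Lambda)$ the optimal value, of

$$
\left|\begin{array}{ll}\text{maximize}& \ell(x)\\ \text{subject to}& x\in D\cap\Lambda.\end{array}\right. \tag{3}
$$

If $\zeta(\Lambda)\le1$, then $f\ge\gamma$ on $D\cap\Lambda$ by (2), and $\Lambda$ is deleted.

### ω-subdivision

Subdividing $\Lambda$ via a nonzero $p\in\Lambda$ produces one child for each $j$ with $(Q^{-1}p)_j>0$. Its matrix is $Q$ with the $j$th column replaced by the γ-extension along $p$. The children cover $\Lambda$.

Let $\Lambda^+$ be the face of $\Lambda$ spanned by the columns $q_j$ with $(Q^{-1}\omega(\Lambda))_j>0$. The choice $p=\omega(\Lambda)$ is *ω-subdivision*, and any choice of a nonzero $p\in\Lambda^+$ is a *generalized ω-subdivision* [2].

### Algorithm description

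Fix a tolerance $\varepsilon\ge0$.

**Step 1.** Set $x^*\leftarrow0$ and $\gamma\leftarrow f(0)-\varepsilon$. Span $\Lambda_1$ by the γ-extensions along the unit vectors and solve (3). Stop if $\zeta(\Lambda_1)\le1$; otherwise set $\mathscr K\leftarrow\{\Lambda_1\}$.

**Step 2.** Remove from $\mathscr K$ a cone $\Lambda$ with the largest $\zeta(\Lambda)$, and subdivide it via $\omega(\Lambda)$.

**Step 3.** Solve (3) for every child, and put those with $\zeta>1$ into $\mathscr K$.

**Step 4.** Replace $x^*$ by the best of $x^*$ and the solutions found in Step 3. Set $\gamma\leftarrow f(x^*)-\varepsilon$.

**Step 5.** Stop if $\mathscr K$ is empty; otherwise go to Step 2. □

## 3 Separation of γ-extensions

Consider an infinite sequence $\Lambda_1\supset\Lambda_2\supset\cdots$, in which $\Lambda_{k+1}$ is a child of $\Lambda_k$ in the subdivision via a nonzero $x^k\in\Lambda_k^+$. Let $Q_k,\ell_k,\omega^k,\zeta^k$ be the data of (3) for $\Lambda_k$. Note that $\zeta^k>0$ by (b).

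The level is a constant $\gamma$ in Theorem 8 of [2]. Since the algorithm may lower it, we allow levels

$$
f(0)\ge\gamma_1\ge\gamma_2\ge\cdots\ge\gamma,
$$

with the columns of $Q_1$ in $C_{\gamma_1}$. Let $u^k$ be the $\gamma_k$-extension along $x^k$, and let $j_k$ be the index of the column that $u^k$ replaces. The columns of $Q_k$ then lie in $C_{\gamma_k}\subset C_\gamma$. The only property of the subdivision rule that we need is

$$
(Q_k^{-1}\omega^k)_{j_k}>0, \tag{4}
$$

which holds because $x^k\in\Lambda_k^+$ and $(Q_k^{-1}x^k)_{j_k}>0$. Finally, let

$$
v^k=u^k/\ell_k(u^k)
$$

be the point where the ray through $x^k$ meets the hyperplane $\{x\mid\ell_k(x)=1\}$.

**Lemma 1.** *We have $\ell_k(u^k)\ge1$ for every $k$. If $k\le s$, then $\ell_k\ge\ell_s$ on $\Lambda_s$, and $\zeta^k\ge\zeta^s$.*

*Proof.* By (2), $v^k\in C_{\gamma_k}$. Since $u^k$ is the farthest point of $C_{\gamma_k}$ on the same ray, $\ell_k(u^k)\ge1$. Hence $\ell_k\ge1=\ell_{k+1}$ at every column of $Q_{k+1}$, and so $\ell_k\ge\ell_{k+1}$ on $\Lambda_{k+1}$. The rest follows because the cones are nested. □

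**Lemma 2.** *Let $\delta>0$. If $r<s$, $j_r=j_s$ and $\ell_s(u^s)>1+\delta$, then*

$$
\|u^s-u^r\|>\rho\delta/\zeta^1 .
$$

*Proof.* Put $j=j_r$, and let $k$ be the first index after $r$ with $j_k=j$. Then $k\le s$, and $u^r$ is the $j$th column of $Q_k$. Let

$$
z=\frac{\zeta^1}{\delta}\,(u^s-u^r).
$$

By Lemma 1,

$$
\ell_k(z)=\frac{\zeta^1}{\delta}\bigl(\ell_k(u^s)-1\bigr)>\zeta^1\ge\ell_k(\omega^k).
$$

Since $u^s\in\Lambda_k$, only the $j$th entry of $Q_k^{-1}z$ can be negative. The $j$th entry of $Q_k^{-1}\omega^k$ is positive by (4). Therefore $w=(1-t)\omega^k+tz$ lies in $\Lambda_k$ for small $t\in(0,1)$.

As $\ell_k(w)>\ell_k(\omega^k)$, the optimality of $\omega^k$ forces $w\notin D$. But $D$ is convex and contains $\omega^k$, so $z\notin D$. By (b), $\|z\|>\rho$. □

## 4 Convergence of the subdivision process

**Theorem 3.** *Under* (a)–(c), *every sequence of nested cones generated by generalized ω-subdivision, as in Section 3, satisfies*

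$$
\lim_{k\to\infty}\ell_k(u^k)=1,\qquad \lim_{k\to\infty}\|u^k-v^k\|=0 .
$$

*Proof.* Fix $\delta>0$ and $j\in\{1,\dots,n\}$. By Lemma 2, the points $u^k$ with $j_k=j$ and $\ell_k(u^k)>1+\delta$ are pairwise more than $\rho\delta/\zeta^1$ apart. They lie in the bounded set $C_\gamma$, so there are only finitely many such $k$. Together with $\ell_k(u^k)\ge1$, this gives the first limit. The second follows from $u^k-v^k=(\ell_k(u^k)-1)v^k$ and $v^k\in C_\gamma$. □

For $\gamma_k\equiv\gamma$, the second limit is Theorem 8 of [2] with $\lim$ in place of $\liminf$. Taking $x^k=\omega^k$ gives Corollary 9 of [2], the normality of ω-subdivision.

This completes the proof of the main theorem. For completeness, we add the standard passage from normality to convergence of the algorithm. It uses König's lemma: an infinite rooted tree in which every node has finitely many children contains an infinite path from the root.

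**Corollary 4.** *Assume* (a) *and* (b), *and let $f$ be continuous with all upper level sets bounded.*

(i) *If $\varepsilon>0$, the algorithm terminates with a globally ε-optimal solution $x^*$ of* (1).

(ii) *If $\varepsilon=0$ and the extensions in Step 1 are nonzero, then either the algorithm terminates with a globally optimal solution, or $f(x^*)$ converges to the optimal value of* (1).

*Proof.* At the end of an iteration, every feasible point lies in a deleted cone or in a member of $\mathscr K$. Hence, if $\delta\ge0$ and $\zeta\le1+\delta$ throughout $\mathscr K$, then (2) gives

$$
f\bigl(x/(1+\delta)\bigr)\ge f(x^*)-\varepsilon,\qquad \forall x\in D\cap\Lambda_1. \tag{5}
$$

With $\delta=0$, this proves that $x^*$ is ε-optimal on termination.

The subdivided cones form a tree with at most $n$ children per node. Theorem 3 applies to any infinite path from its root, with $\gamma$ equal to the optimal value of (1) minus $\varepsilon$. On such a path $\zeta^k>1$, and Step 4 ensures $f(\omega^k)\ge\gamma_k+\varepsilon$ for $k\ge2$. Thus $\omega^k=\zeta^kv^k$ lies between $v^k$ and $u^k$, and consequently

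$$
\|u^k-\omega^k\|\to0,\qquad \zeta^k\to1. \tag{6}
$$

(i) Continuity gives $f(u^k)=\gamma_k$, so $f(\omega^k)-f(u^k)\ge\varepsilon$. In view of (6), this contradicts the uniform continuity of $f$ on the compact set $C_\gamma$. There is thus no infinite path, and the tree is finite by König's lemma.

(ii) Suppose that the algorithm does not terminate, and fix $\delta>0$. By Lemma 1, the nodes with $\zeta>1+\delta$ form a subtree containing the ancestors of each of its nodes. It has no infinite path by (6), and so it is finite. By the selection rule in Step 2, (5) then holds from some iteration on. The values $f(x^*)$ are nonincreasing and bounded below, and their limit is at most $f(x/(1+\delta))$ for every feasible $x$. Letting $\delta\to0$ proves the claim. □

## 5 Concluding remark

We have derived the normality of generalized ω-subdivision, under (a)–(c), directly from the optimality of $\omega^k$. The argument is also quantitative. Suppose that $\|x\|\le R$ on $C_\gamma$. Around the separated points in the proof of Theorem 3, place disjoint balls of radius $\rho\delta/(2\zeta^1)$. A comparison of volumes shows that any nested sequence has at most

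$$
n\left(1+\frac{2R\zeta^1}{\rho\delta}\right)^{n}
$$

indices $k$ with $\ell_k(u^k)>1+\delta$.

The ratio $\zeta^1/\rho$ is the constant that bounds the dual hyperplanes in Theorem 5 of [2]. Indeed, a dual optimal solution $\mu\ge0$ of (3) for $\Lambda_k$ satisfies $\mu Ax\le\mu b=\zeta^k\le\zeta^1$ on $D$, whence $\|\mu A\|\le\zeta^1/\rho$. Lemma 2 makes this bound unnecessary. Our proof does not decide whether ω-subdivision is nondegenerate in the original sense of [10].
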